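\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\out}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\tp}{\mathbf{t}}
\newcommand{\bp}{\mathbf{b}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\OSP}{\mathrm{OSP}}

\title{Obvious Strategyproofness in Expectation without Verification:\\ Public Decisions in Large Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A mechanism is obviously strategyproof (OSP) in expectation if truthful play is obviously dominant for agents who average over its coin tosses. Ferraioli and Ventre introduced this notion and gave general mechanisms that verify $n-o(n)$ of the $n$ agents. We show that, for public decisions with finitely many outcomes and types and a continuous anonymous objective, the notion is asymptotically as powerful as strategyproofness, with no verification. The key is a black-box transformation. Any anonymous strategyproof rule for $k$ agents, with $m$ outcomes and $T$ possible ballots, can be run on a random committee, with probability at least $1-mTk/n$, by a mechanism that is exactly OSP in expectation. For fixed $m$ and $T$, every anonymous strategyproof rule for $n$ agents without money can then be implemented with vanishing error, up to a change of $w$ ballots, whenever $w=\omega(\sqrt n)$. This scale is optimal: for majority voting with $w=O(\sqrt n)$, bounded fines and no other payments, $\Omega(n)$ agents must be verified.
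\end{abstract}

\section{Introduction}
Can a large group take a decision by majority in such a way that voting sincerely is obviously best? Under the definition of \citet{Li17}, it cannot. In an \emph{obviously strategyproof} (OSP) mechanism, the worst consequence of a truthful action must be at least as good as the best consequence of a deviation. The first voter to be consulted may vote sincerely and lose, or lie and win. \citet{BG17} showed that this rules out both majority and median voting. \citet{FV17} showed that deterministic OSP mechanisms cannot approximate facility location within a factor better than $n-1$, even with money.

\citet{FV18} asked how much control over the agents is needed to escape such results. Their designer can verify reports and fine liars. They proved that an OSP mechanism for the public project problem needs $n-o(n)$ verifiable agents. They also proposed a weaker notion, \emph{OSP in expectation}. Here an agent still compares the worst and the best behavior of the other agents, but she averages over the coins of the mechanism, conditioning on what she has seen. Building on \citet{NST12}, they gave mechanisms of this kind that asymptotically optimize any objective of low sensitivity. These mechanisms again verify $n-o(n)$ agents, and their incentives are exact only if the designer can also impose the agents' reactions to the outcome.

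Later work on randomized OSP mechanisms has kept Li's worst-case treatment of chance \citep{PT23,RS25,MNO26}. To our knowledge, the power of the notion in expectation has remained undetermined. In particular, it was not known whether verification is needed for it at all.

\paragraph{Our contribution.}
We answer this question for anonymous public decisions in large populations. Our main result (Theorem~\ref{thm:main}) takes any anonymous strategyproof rule for $k\le n$ agents, possibly randomized, with $m$ outcomes and $T$ possible ballots. It produces a mechanism for $n$ agents that is \emph{exactly} OSP in expectation. With probability at least $1-mTk/n$, the mechanism applies the rule to a uniformly random committee of $k$ agents. It verifies nobody, imposes nothing, and uses money only if the rule does.

The mechanism asks questions of the form ``is your ballot $j$?''. With small probability it runs a decoy, in which it questions the whole population. Since the committee is small, an agent who is questioned must give substantial weight to the decoys, however rare they are. Their outcomes are chosen to cancel the influence of the other agents. As a result, the answer ``yes'' always gives her the uniform lottery, whatever the others do. One side of the comparison in the definition of obvious dominance is then a constant, and the comparison reduces to ordinary strategyproofness.

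Two general consequences follow, both for fixed $m$ and $T$ and without money. First, on a finite domain, strategyproof rules and mechanisms that are OSP in expectation achieve the same limiting worst-case value for every objective that is continuous in the distribution of types (Theorem~\ref{thm:equiv}). Second, every anonymous strategyproof rule for $n$ agents can be implemented with vanishing error if we tolerate a change of $w=\omega(\sqrt n)$ ballots (Theorem~\ref{thm:tolerance}). The transformation applies to public projects, to facility location on an interval and, with money, to the Clarke mechanism on a finite domain. The welfare guarantees in these applications are additive.

We then show that $\sqrt n$ is the scale at which verification becomes necessary. Theorem~\ref{thm:lower} is a trade-off between error and verification on any finite domain, when bounded fines are the only payments. For majority voting it implies that tolerance $O(\sqrt n)$ and vanishing error require $\Omega(n)$ verified agents. Finally, for two outcomes and two opposed types, we show that the optimal welfare loss without money or verification is $\Theta(\sqrt n)$ (Theorem~\ref{thm:majority}).

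\section{Preliminaries}\label{sec:prelim}
A set $N$ of $n$ agents must choose one outcome from a set $\out$ of size $m\ge 2$. We write $\Delta(\out)$ for the set of lotteries and $\nu$ for the uniform lottery. All agents draw their private types from the same domain $D$. A type is a valuation $t\colon\out\to[0,1]$, which we extend linearly to $\mathbb{R}^{\out}$. Payments, when present, are subtracted from the valuation and may be negative.

Let $B=\{1,\dots,T\}$, with $T\ge2$, be a set of \emph{ballots}, and let $\beta(t)\in B$ be the sincere ballot of type $t$. For finite $D$ we can take $B=D$, but $D$ may also be infinite. A \emph{rule} for $k$ agents assigns to each profile $\bp\in B^k$ a lottery $g(\bp)$ and, possibly, payments. It is \emph{strategyproof} if $\beta(t)$ maximizes the expected utility of an agent of type $t$, for all ballots of the others. It is \emph{anonymous} if $g$ is symmetric and an agent who casts $b$ when the others cast $\y\in B^{k-1}$ pays $p(b,\y)$, for a single function $p$ that is symmetric in $\y$. For an anonymous rule, strategyproofness reads
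\begin{equation}\label{eq:sp}
 t(g(\beta(t),\y))-p(\beta(t),\y)\ \ge\ t(g(b,\y))-p(b,\y)\qquad\text{for all } t,\ b,\ \y .
\end{equation}

A \emph{mechanism} is a finite extensive game form with chance moves and perfect recall, together with a \emph{signalling strategy} $\mathbf S_i(t)$ for each agent $i$ and type $t$. Strategies are pure. An information set $I$ of agent $i$ is an \emph{earliest point of departure} of $S_i$ and $S_i'$ if both strategies can lead to $I$ and they choose different actions there. By perfect recall, for every profile $S_{-i}$ of the other agents' strategies, the same chance moves lead to $I$ under $S_i$ and under $S_i'$. Let $U_t(S_i,S_{-i}\mid I)$ be the expected utility of type $t$ conditioned on reaching $I$.

Following \citet{FV18}, for $\varepsilon\ge0$ a mechanism is \emph{$\varepsilon$-OSP in expectation} if, for all $i$, $t$ and $S_i'$, and every earliest point of departure $I$ of $\mathbf S_i(t)$ and $S_i'$,
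\begin{equation}\label{eq:osp}
 \inf_{S_{-i}} U_t(\mathbf S_i(t),S_{-i}\mid I)\ \ge\ \sup_{S_{-i}} U_t(S_i',S_{-i}\mid I)-\varepsilon .
\end{equation}
On each side, $S_{-i}$ ranges over the profiles under which $I$ has positive probability. When $\varepsilon=0$ the mechanism is \emph{OSP in expectation}. The rule induced by such a mechanism is strategyproof, because two strategies produce the same play until an earliest point of departure is reached.

The \emph{histogram} of a profile counts the agents with each ballot. The \emph{distance} between two profiles, or between their histograms, is half the $\ell_1$ distance between the histograms. This is the number of ballots that must be changed to pass from one to the other, up to renaming agents. A mechanism implements an anonymous rule $f$ for $n$ agents with \emph{tolerance $w$ and error $\eta$} if, on every type profile $\tp$, its lottery can be written as a mixture that puts weight at least $1-\eta$ on lotteries $f(\bp)$ with $\bp$ within distance $w$ of $\beta(\tp)$. For deterministic $f$, this says that with probability at least $1-\eta$ the outcome is one that $f$ selects after at most $w$ ballots are changed.

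\paragraph{Verification.}
Only our lower bound involves verification. At each terminal history, the mechanism may verify a set of agents. A verified agent who has deviated from her signalling strategy pays a fine of at most $F$, and nobody else is fined. This covers both faultless and faulty devices. We denote by $V$ the maximum, over type profiles, of the expected number of verified agents when all agents follow their signalling strategies. A bound on the fines is necessary for a lower bound on $V$, since fines of order $n$ allow $V=O(1)$ \citep[Theorem~1]{FV18}.

\paragraph{Related techniques.}
Under Li's definition, a designer gains nothing by hiding moves or coin tosses \citep{AG18,Mac20,PT23}. Our mechanisms depend on hiding both. Consulting voters in random order without telling them their position is an idea of \citet{GS09}, and \citet{KMP14} create incentives by keeping an agent unsure of which phase she is in. Both papers rely on a prior, whereas \eqref{eq:osp} must hold against all behavior of the other agents.

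Using a rare branch of a mechanism to supply incentives goes back to virtual implementation \citep{AM92}, and appears for large populations in \citet{NST12} and \citet{NP19}. Decoy ballots have been studied as a defense against vote buying \citep{GMT17}. Our questions resemble the choice between clinching and passing in the millipede games of \citet{PT23}, except that our agents clinch a conditional lottery. The new ingredient is the exact cancellation in Lemma~\ref{lem:conditional}.

\section{Implementation without verification}\label{sec:positive}
In this section we prove the following theorem and derive its consequences.

\begin{theorem}\label{thm:main}
Let $g$ be an anonymous strategyproof rule for $k\le n$ agents, with $m$ outcomes and $T$ ballots. There is a mechanism $\M_g$ for $n$ agents that is OSP in expectation, verifies no agent, and on every type profile $\tp$ returns the lottery
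\[
 (1-q)\,E_C\bigl[g(\beta(\tp_C))\bigr]+q\,\nu,\qquad q=\frac{mTk}{n-k+1+mTk}\le\frac{mTk}{n},
\]
where $C$ is a uniformly random set of $k$ agents. If the payments of $g$ are at most $P$ in absolute value, the expected sum of the absolute payments in $\M_g$ is at most $(2T+1)kP$. In particular, if $g$ uses no money, neither does $\M_g$.
\end{theorem}

\paragraph{The mechanism.}
An \emph{interview of depth $\ell$}, for $0\le\ell\le T-1$, asks an agent ``is your ballot $j$?'' for $j=1,\dots,\ell$ and stops at the first ``yes''. An interview of depth $T-1$ is \emph{full}. It determines a ballot, which is $T$ if every answer is ``no''.

An agent observes only her own questions and answers. In particular, she is not told the depth of her interview. Thus agent $i$ has one information set $I_{i,j}$ for each question $j\le T-1$. For the purposes of play, each of her strategies amounts to a ballot $b$, the one that a full interview would find. It can lead to $I_{i,j}$ exactly when $b\ge j$. The signalling strategy of type $t$ answers according to $\beta(t)$.

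For $\y\in B^{k-1}$, define
\[
 (h_j(\y),p_j(\y))=\begin{cases}(g(j,\y),\,p(j,\y))&\text{if }1\le j\le T-1,\\ (\nu,\,0)&\text{if } j\in\{0,T\},\end{cases}
\]
and, for $0\le \ell\le T-1$,
\[
 d_\ell(\y)=\nu+\frac{h_{\ell+1}(\y)-h_\ell(\y)}{m}.
\]
Let $\lambda=mk/(n-k+1)$. The mechanism $\M_g$ secretly chooses one of the following $T+1$ branches.
\begin{itemize}
 \item \emph{The real branch} has probability $1/(1+T\lambda)$. Draw a uniformly random set $C$ of $k$ agents and interview them fully. Apply the rule, with its payments, to their ballots.
 \item \emph{Decoy $\ell$}, for each $\ell\in\{0,\dots,T-1\}$, has probability $\lambda/(1+T\lambda)$. Draw a uniformly random set $C$ of $k-1$ agents and interview them fully, obtaining ballots $\y$. Give every other agent an interview of depth $\ell$ and ignore her answers. Draw the outcome from $d_\ell(\y)$. If $\ell\ge1$, each agent outside $C$ pays $(p_{\ell+1}(\y)-p_\ell(\y))/m$.
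\end{itemize}
There are no other payments. The first lemma shows that the decoys are well defined and records two identities.

\begin{lemma}\label{lem:telescope}
Each $d_\ell(\y)$ is a lottery. Moreover, for every $\y$ and every $j\in\{1,\dots,T-1\}$,
\begin{align}
 \frac1T\sum_{\ell=0}^{T-1}d_\ell(\y)&=\nu,\label{eq:whole}\\
 m\sum_{\ell=j}^{T-1}d_\ell(\y)&=\bigl(1+m(T-j)\bigr)\nu-g(j,\y).\label{eq:tail}
\end{align}
\end{lemma}
\begin{proof}
The entries of $d_\ell(\y)$ sum to $1$. They are nonnegative because each entry of $\nu$ is $1/m$ and each entry of $h_\ell(\y)$ is at most $1$. Both sums telescope, and $h_0(\y)=h_T(\y)=\nu$.
\end{proof}

Identity~\eqref{eq:tail} lets the decoys cancel the real branch for an agent outside their committee. Identity~\eqref{eq:whole} ensures that an agent inside their committee cannot gain by manipulating this cancellation. The next lemma combines the two.

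\begin{lemma}\label{lem:conditional}
Fix an agent $i$, a question $j$ and strategies $S_{-i}$. Let $\bar g(b)$ and $\bar p(b)$ be the expectations of $g(b,\y)$ and $p(b,\y)$, where $\y$ lists the ballots of a uniformly random set of $k-1$ agents other than $i$. Suppose that $i$ plays a strategy with ballot $b\ge j$. Conditioned on reaching $I_{i,j}$, the lottery and her expected payment are
\[
 \nu+\frac{\bar g(b)-\bar g(j)}{W_j}\qquad\text{and}\qquad\frac{\bar p(b)-\bar p(j)}{W_j},
\]
where $W_j=1+m(T-j)+T\lambda(k-1)/k$.
\end{lemma}
\begin{proof}
Define the \emph{weight} of an event as its probability multiplied by $(1+T\lambda)n/k$. Agent $i$ reaches $I_{i,j}$ in three disjoint ways. For each, we compute the weight times the conditional lottery, and the weight times the conditional payment.

First, the real branch may be chosen with $i\in C$. This event has weight $1$. The rest of $C$ is a uniformly random set of $k-1$ other agents, so the contributions are $\bar g(b)$ and $\bar p(b)$.

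Second, a decoy $\ell\ge j$ may be chosen with $i\notin C$. For each such $\ell$, the weight is
\[
 \lambda\cdot\frac{n-k+1}{n}\cdot\frac nk=m .
\]
Again $C$ is a uniformly random set of $k-1$ other agents. By \eqref{eq:tail}, these events together contribute $(1+m(T-j))\nu-\bar g(j)$ to the lottery. They contribute $E\bigl[\sum_{\ell=j}^{T-1}(p_{\ell+1}(\y)-p_\ell(\y))\bigr]=-\bar p(j)$ to the payment.

Third, any decoy may be chosen with $i\in C$. This event has weight $T\lambda(k-1)/k$. Given $C$, and hence given $\y$, the index $\ell$ is uniform. By \eqref{eq:whole}, the conditional lottery is $\nu$, whatever $b$ is. The payment is $0$.

The weights sum to $W_j$. The contributions sum to $W_j\nu+\bar g(b)-\bar g(j)$ and to $\bar p(b)-\bar p(j)$. Dividing by $W_j$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let agent $i$ have type $t$, and put $a=\beta(t)$. Consider a deviation with ballot $b$ and an earliest point of departure $I_{i,j}$. Then $a,b\ge j$, and exactly one of them equals $j$. For fixed $S_{-i}$, write $\bar u(c)=t(\bar g(c))-\bar p(c)$. Averaging \eqref{eq:sp} over $\y$ gives $\bar u(a)\ge\bar u(b)$. By Lemma~\ref{lem:conditional}, a ballot $c\ge j$ has conditional utility
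\[
 t(\nu)+\frac{\bar u(c)-\bar u(j)}{W_j}.
\]
If $a=j$, then for every $S_{-i}$ signalling gives exactly $t(\nu)$ and the deviation gives at most $t(\nu)$. If $b=j$, then for every $S_{-i}$ the deviation gives exactly $t(\nu)$ and signalling gives at least $t(\nu)$. Since $t(\nu)$ does not depend on $S_{-i}$, inequality \eqref{eq:osp} holds with $\varepsilon=0$ in both cases.

The decoys have total probability $T\lambda/(1+T\lambda)=q$, and by \eqref{eq:whole} their average lottery is $\nu$. This proves the formula for the outcome. The expected sum of the absolute payments is at most $kP+qn\cdot 2P/m\le(2T+1)kP$.
\end{proof}

\paragraph{Equivalence with strategyproofness.}
Let $D$ be finite and $B=D$. Write $x_\tp\in\Delta(D)$ for the empirical distribution of a profile $\tp$. A \emph{loss} is a continuous function $\Lambda\colon\Delta(D)\times\Delta(\out)\to\mathbb R$ that is convex in its second argument. Returning the lottery $\mu$ on $\tp$ costs $\Lambda(x_\tp,\mu)$. The expected shortfall in average welfare is one example, and so is the expectation of any cost that depends continuously on $x_\tp$.

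Let $\SP_n$ be the infimum of the worst-case loss over all strategyproof rules for $n$ agents without money, anonymous or not. Let $\OSP_n$ be the same infimum over the mechanisms that are OSP in expectation and use neither money nor verification.

\begin{theorem}\label{thm:equiv}
For every finite domain, finite outcome set and loss $\Lambda$, the sequences $\SP_n$ and $\OSP_n$ converge to the same limit.
\end{theorem}
\begin{proof}
We have $\SP_n\le\OSP_n$, so it suffices to show that $\limsup_n\OSP_n\le\liminf_k\SP_k$. Fix $k$ and a strategyproof rule $g$ for $k$ agents with worst-case loss at most $\SP_k+1/k$. Permuting the agents at random preserves strategyproofness and, by convexity, does not increase the worst-case loss. We may therefore assume that $g$ is anonymous.

For a uniformly random committee $C$ of size $k$, each coordinate $x_{\tp_C}(b)$ has mean $x_\tp(b)$ and variance at most $x_\tp(b)/k$. Hence $E\|x_{\tp_C}-x_\tp\|_1\le\sqrt{T/k}$. Since $\Lambda$ is bounded and uniformly continuous, there are numbers $\delta_k\to0$, independent of $n$ and $\tp$, such that
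\[
 E\Bigl[\max_\mu\bigl|\Lambda(x_\tp,\mu)-\Lambda(x_{\tp_C},\mu)\bigr|\Bigr]\le\delta_k .
\]
By Theorem~\ref{thm:main} and convexity, the worst-case loss of $\M_g$ is at most
\[
 \SP_k+\frac1k+\delta_k+\frac{2mTk}{n}\max|\Lambda| .
\]
Let $n\to\infty$, and then take the lower limit in $k$.
\end{proof}

For instance, let $\Phi\colon\Delta(D)\to\Delta(\out)$ be continuous and take $\Lambda(x,\mu)=\|\mu-\Phi(x)\|_1$. Then, without money or verification, $\Phi$ is a uniform limit of mechanisms that are OSP in expectation if and only if it is a uniform limit of strategyproof rules.

The next result needs no continuity, and so it also covers rules with sharp thresholds.

\begin{theorem}\label{thm:tolerance}
Let $f$ be an anonymous strategyproof rule for $n$ agents without money, with $m$ outcomes and $T$ ballots. Let $w\le n$, and let $r$ be an integer with $1\le r\le w/2$. Then a mechanism that is OSP in expectation, and uses neither money nor verification, implements $f$ with tolerance $w$ and error
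\[
 \frac{mT}{r}+2T\exp\left(-\frac{2w^2}{T^2rn}\right).
\]
For fixed $m$ and $T$ and $w=\omega(\sqrt n)$, a suitable $r$ makes the error $O\bigl(\frac{n}{w^2}\log\frac{w^2}{n}\bigr)=o(1)$.
\end{theorem}
\begin{proof}
Let $k=\lfloor n/r\rfloor$. Given $k$ ballots, form a profile of size $n$ by copying each ballot $r$ times and adding $n-rk<r$ copies of ballot $1$. Let $g$ apply $f$ to this profile. The rule $g$ is anonymous, and a standard argument shows that it is strategyproof. Change the $r$ copies of an agent's ballot to $\beta(t)$ one at a time. By strategyproofness of $f$, no change decreases the value of the lottery to type $t$.

We run $\M_g$, for which $q\le mT/r$. Let $n_j$ and $X_j$ count the ballots equal to $j$ in the population and in the real committee. The distance between $\beta(\tp)$ and the profile given to $f$ is at most
\[
 \frac r2\sum_{j=1}^T\Bigl|X_j-\frac{kn_j}{n}\Bigr|+r .
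\]
This is at most $w$ if each term of the sum is at most $w/(rT)$. For sampling without replacement, \citet{Hoe63} gives $\Pr(|X_j-kn_j/n|>a)\le2e^{-2a^2/k}$. Taking $a=w/(rT)$, using $rk\le n$ and summing over $j$ proves the bound.

For the last claim, put $z=w^2/n\le w$ and $r=\lfloor z/(T^2\ln z)\rfloor$. For large $z$ we have $1\le r\le w/2$, and the error is at most $mT/r+2T/z^2$.
\end{proof}

\paragraph{Applications.}
In the \emph{public project} problem, the project should be built if at least $c$ agents have the high type. Suppose that, net of her share of the cost, a high type favors the project and a low type does not. Then the threshold rule is anonymous and strategyproof, and Theorem~\ref{thm:tolerance} applies with $m=T=2$ for every $c$. In the version of \citet{FV18}, the low type has a small positive value $\delta$ for the project, such as $1/n^2$. Her utility always lies in $[0,\delta]$, so the same mechanism is $\delta$-OSP in expectation. There is no conflict with their lower bound, which treats chance in the worst case and allows no tolerance.

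In \emph{facility location} on $[0,1]$, an agent at $t$ has valuation $1-|t-s|$ for a facility at $s$. Take as outcomes and as ballots a uniform grid of $m$ points that includes $0$ and $1$, and let $\beta(t)$ be a grid point nearest to $t$. For odd $k$, the median of $k$ ballots is strategyproof for every $t\in[0,1]$ \citep{Mou80}. If the rounded locations have distribution function $G$, their average distance to $s$ is $\int_0^sG+\int_s^1(1-G)$. Replacing $G$ by the committee's distribution function $G_C$ changes this quantity, for every $s$, by at most $\int_0^1|G-G_C|$. The expectation of this integral is at most $1/(2\sqrt k)$. The expected average distance under $\M_g$ therefore exceeds the optimum by at most
\[
 \frac1{m-1}+\frac1{\sqrt k}+\frac{m^2k}{n}.
\]
With $m=\Theta(n^{1/5})$ and $k=\Theta(n^{2/5})$ this is $O(n^{-1/5})$. The incentives are exact on the whole continuous domain, and no money, monitoring or verification is used.

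With money, consider any fixed finite domain and outcome set. The pivot rule of \citet{Cla71}, with ties broken in a fixed order, maximizes welfare, is anonymous and strategyproof, and has payments in $[0,1]$. Take $k=\lceil n^{2/3}\rceil$. Then $\M_g$ loses $O(\sqrt{T/k}+mTk/n)=O(n^{-1/3})$ in expected average welfare, and its expected absolute payments sum to $O(n^{2/3})$.

\paragraph{Imposing mechanisms.}
The exact mechanism of \citet{FV18} combines verification with imposed reactions. For anonymous objectives on a finite domain, a simpler decoy shows that imposition alone is enough. Let $u(t,b,s)\in[0,1]$ be the utility of type $t$ at outcome $s$ when she is forced to react as type $b$ would, so that $u(t,b,s)\le u(t,t,s)=t(s)$. As in their paper, assume that there is $\gamma>0$ such that, for all $b\ne t$, some outcome $s$ has $u(t,b,s)\le t(s)-\gamma$.

\begin{proposition}\label{prop:imposing}
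Let $D$ be finite, let $g\colon D^k\to\Delta(\out)$ be arbitrary, and suppose that $q=mk/(\gamma n)\le1$. There is an imposing mechanism, without money or verification, that is OSP in expectation and applies $g$ to $k$ uniformly random agents with probability $1-q$.
\end{proposition}
\begin{proof}
With probability $1-q$, ask $k$ random agents for their types and apply $g$. Otherwise ask everybody, draw the outcome from $\nu$, and impose the reactions of the reported types. An agent sees only that she is asked, and the probability of this event does not depend on the strategies. Her conditional utility, multiplied by this probability, is at least $q\,t(\nu)$ if she is truthful. If she lies, it is at most $q\,(t(\nu)-\gamma/m)+k/n=q\,t(\nu)$.
\end{proof}

Let $g$ minimize a loss $\Lambda$ on the committee, and let $k\to\infty$ with $k=o(n)$. The estimate in the proof of Theorem~\ref{thm:equiv} shows that this mechanism minimizes $\Lambda$ up to $o(1)$, uniformly over profiles.

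\section{The need for verification}\label{sec:lower}
Theorem~\ref{thm:tolerance} gives vanishing error only when the tolerance grows faster than $\sqrt n$. In this section we show that no mechanism with bounded fines and $o(n)$ verified agents can do better in general. The reason is that the first agents to be consulted cannot tell the mechanism which of two nearby histograms it faces. If those histograms call for different outcomes, only errors or fines can make truthfulness obvious to these agents.

\paragraph{A trade-off between error and verification.}
Let $D$ consist of $T$ types, and let $B=D$. The mechanism below may be adaptive, may hide any information, and need not be anonymous.

\begin{theorem}\label{thm:lower}
Let $H$ and $H'$ be histograms of $n$ types at distance $d\ge1$, and suppose that every type occurs at least $\alpha n$ times in each, where $\alpha>0$. Let $\M$ be $\varepsilon$-OSP in expectation, with fines at most $F$ and no other payments. Let $\eta\le1/8$. Suppose that $\M$ returns $s$ with probability at least $1-\eta$ on every profile within distance $1$ of $H$, and returns $s'$ with probability at least $1-\eta$ on every profile within distance $1$ of $H'$. If $\kappa=t(s')-t(s)-\varepsilon>0$ for some type $t$, then
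\[
 \eta n+\frac{FV}{\alpha}\ \ge\ \frac{\kappa L}{4T},\qquad\text{where }L=\left\lfloor\alpha\min\left\{\frac n2,\frac{n^2}{16d^2}\right\}\right\rfloor .
\]
\end{theorem}

Let $\calR_i$ be the collection of information sets of agent $i$ at which her signalling strategies first disagree. That is, $I\in\calR_i$ if all of them take the earlier actions that lead to $I$, but they do not all take the same action at $I$. Each play meets at most one member of $\calR_i$, and we then say that $i$ is \emph{read}. Until she is read, her actions do not depend on her type. Let $\calR=\bigcup_i\calR_i$.

Let $X$ and $X'$ be uniformly random profiles with histograms $H$ and $H'$. For $I\in\calR$, let $a_I$ and $a_I'$ be the probabilities that $I$ is reached on $X$ and on $X'$. The theorem follows by combining the next two lemmas, both stated under its hypotheses.

\begin{lemma}\label{lem:overlap}
$\sum_{I\in\calR}\min\{a_I,a_I'\}\ge L/4$.
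\end{lemma}
\begin{proof}
Let $Z$ be a uniformly random ordering of the multiset of types described by $H$. Run $\M$, giving type $Z_j$ to the $j$-th agent read. At the end, give the remaining entries to the unread agents in order of index. For fixed chance moves, this is a bijection between orderings and profiles with histogram $H$. The run is therefore distributed as a run on $X$. In the same way, generate a run on $X'$ from a random ordering $Z'$, using the same chance moves.

We compare the first $L$ entries of $Z$ and $Z'$, viewed as draws from two urns. After the same $j<L$ draws, each urn holds at least $n/2$ items, and the second holds at least $\alpha n/2$ items of each type. Their contents still differ by $H-H'$. The Kullback--Leibler divergence between the next draws is at most their $\chi^2$ divergence, which is at most
\[
 \sum_{c\in D}\frac{(H_c-H_c')^2}{(n/2)(\alpha n/2)}\le\frac{8d^2}{\alpha n^2}.
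\]
By the chain rule, the divergence between the first $L$ entries is at most $1/2$. By Pinsker's inequality, their total variation distance is also at most $1/2$. We can thus couple $Z$ and $Z'$ so that their first $L$ entries agree with probability at least $1/2$.

When these entries agree, either at least $L$ members of $\calR$ are reached in both runs, or the two runs end with the same outcome. Since $s\ne s'$, the outcomes are equal with probability at most $2\eta\le1/4$. So the expected number of members of $\calR$ reached in both runs is at least $L/4$. Each $I$ is reached in both with probability at most $\min\{a_I,a_I'\}$.
\end{proof}

\begin{lemma}\label{lem:charge}
$\kappa\sum_{I\in\calR}\min\{a_I,a_I'\}\le T\,(\eta n+FV/\alpha)$.
\end{lemma}
\begin{proof}
For $I\in\calR_i$, choose a type $b_I$ whose action at $I$ differs from that of $t$. Then $I$ is an earliest point of departure of $\mathbf S_i(t)$ and $\mathbf S_i(b_I)$. Whether $I$ is reached does not depend on the type of $i$. Hence it is reached with probability $a_I$ on $(t,X_{-i})$, and with probability $a_I'$ on $(b_I,X'_{-i})$.

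On $(t,X_{-i})$, let $e_I$ be the probability that $I$ is reached and the outcome is not $s$. On $(b_I,X_{-i}')$, let $e_I'$ be the probability that $I$ is reached and the outcome is not $s'$, and let $v_I$ be the probability that $I$ is reached and $i$ is verified.

Suppose that $a_I,a_I'>0$. A conditional utility against random opponents is a weighted average of conditional utilities against fixed opponents. So \eqref{eq:osp} implies
\[
 t(s)+\frac{e_I}{a_I}\ \ge\ t(s')-\frac{e_I'+Fv_I}{a_I'}-\varepsilon ,
\]
and therefore
\begin{equation}\label{eq:charge}
 \kappa\min\{a_I,a_I'\}\le e_I+e_I'+Fv_I .
\end{equation}
This inequality is trivial if $a_I$ or $a_I'$ is zero.

Fix $i$. The members of $\calR_i$ are reached on disjoint events, so $\sum_{I\in\calR_i}e_I\le\eta$. Grouping them according to $b_I$ gives
\[
 \sum_{I\in\calR_i}e_I'\le(T-1)\eta,\qquad \sum_{I\in\calR_i}v_I\le\sum_{b\ne t}\Pr\bigl(i\text{ is verified on }(b,X_{-i}')\bigr).
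\]
Now fix $b$. For each type $c$, let $X^c$ be a uniformly random profile whose histogram is $H'$ with one $c$ replaced by $b$. Given $X_i'=c$, the profile $(b,X_{-i}')$ is distributed as $X^c$ conditioned on $X_i^c=b$. The latter event has probability at least $\alpha$. Hence
\[
 \sum_i\Pr\bigl(i\text{ is verified on }(b,X_{-i}')\bigr)\le\frac1\alpha\sum_{c\in D}\frac{H_c'}{n}\sum_i\Pr(i\text{ is verified on }X^c)\le\frac V\alpha .
\]
Summing \eqref{eq:charge} over $\calR$ completes the proof.
\end{proof}

In \emph{majority voting} the outcomes are $+1$ and $-1$, and there are two types. Each type has value $1$ for one outcome and $0$ for the other. The majority rule selects the outcome with more supporters, with a fixed choice in case of a tie.

\begin{corollary}\label{cor:threshold}
Fix $\varepsilon<1$. Let $n\ge200$, and let $w$ be an integer with $1\le w\le n/20$. Suppose that a mechanism is $\varepsilon$-OSP in expectation, has fines at most $F$ and no other payments, and implements the majority rule with tolerance $w$ and error $\eta$. Then
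\[
 \eta+\frac{FV}{n}=\Omega\left(\min\left\{1,\frac{n}{w^2}\right\}\right).
\]
\end{corollary}
\begin{proof}
We may assume that $\eta\le1/8$. Let $H$ and $H'$ have $\lfloor n/2\rfloor-w-2$ and $\lceil n/2\rceil+w+2$ supporters of $+1$. The majority rule is constant within distance $w+1$ of each. Apply Theorem~\ref{thm:lower} with $\alpha=1/4$, $\kappa=1-\varepsilon$ and $d\le2w+5\le n/8$. Then $L\ge1$, and so $L=\Omega(\min\{n,n^2/w^2\})$.
\end{proof}

Thus, for bounded fines and vanishing error, majority voting needs no verification when $w=\omega(\sqrt n)$ and needs $V=\Omega(n)$ when $w=O(\sqrt n)$. Setting $V=0$ also shows that the error bound in Theorem~\ref{thm:tolerance} is optimal up to its logarithmic factor, for $w\le n/20$.

\paragraph{The optimal loss for majority voting.}
The \emph{welfare loss} on a profile is the number of agents in the majority minus the expected number who obtain their preferred outcome. A committee of fixed size gives a loss of $O(n^{2/3})$. We reach the optimal order by letting the size of the committee adapt to the margin, as in the sequential test of \citet{Wal45}.

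\begin{theorem}\label{thm:majority}
For majority voting, consider the mechanisms that are OSP in expectation and use neither money nor verification. One of them has welfare loss at most $5\sqrt n+2$ on every profile, and each of them has welfare loss $\Omega(\sqrt n)$ on some profile.
\end{theorem}
\begin{proof}
For the lower bound, use the histograms from Corollary~\ref{cor:threshold} with $w=\lceil\sqrt n\rceil$ and $n$ large. Every profile within distance $1$ of them has margin at least $\sqrt n$. By Theorem~\ref{thm:lower} with $V=0$, on one of these profiles the minority wins with probability $\Omega(1)$.

For the upper bound, let $\theta=\lceil\sqrt n\rceil$. Give the agents independent secret times, uniform in $[0,1]$, and ask for their votes in order of time. An agent sees only that she is asked. Let $A(u)$ be the sum of the votes with time at most $u$. Stop at the first time $\tau$ at which $|A(\tau)|=\theta$, and let $\sigma$ be the sign of $A(\tau)$. With probability $1/(1+\tau)$, return $\sigma$. Otherwise \emph{reverse}: ask all remaining agents, ignore their votes, and return $-\sigma$. If the sum never reaches $\pm\theta$, toss a fair coin, and put $\tau=1$ and $\sigma=0$. Given the times, the expected outcome is
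\[
 Y=\sigma\,\frac{1-\tau}{1+\tau}.
\]
This procedure is equivalent to a finite game form. Indeed, the order of the agents is independent of the sorted times, so we can replace the probability of reversal by its expectation given the number of votes counted.

To check incentives, fix the votes and times of all agents other than $i$, and compute $\tau$, $\sigma$ and $Y$ without her. Let $Y_b(u)$ be the value of $Y$ after her vote $b$ is inserted at time $u$. Inserting $+1$ can only advance the first visit of the sum to $\theta$ and delay its first visit to $-\theta$. Since $(1-\tau)/(1+\tau)$ is nonnegative and decreasing on $[0,1]$, we get $Y_{+1}(u)\ge Y$. Symmetrically, $Y_{-1}(u)\le Y$.

If her time is less than $\tau$, agent $i$ is certainly asked. If it is greater than $\tau$, she is asked only in a reversal. Therefore
\[
 E\bigl[\text{outcome}\cdot\mathbf 1\{i\text{ is asked}\}\bigr]=\int_0^\tau Y_b(u)\,du-(1-\tau)\frac{\tau}{1+\tau}\,\sigma=\int_0^\tau\bigl(Y_b(u)-Y\bigr)\,du .
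\]
This is nonnegative for $b=+1$ and nonpositive for $b=-1$, and it remains so after averaging over the other agents' times. So, conditioned on being asked, she obtains the outcome she votes for with probability at least $1/2$, whatever the others vote. A sincere vote gives her at least $1/2$ and a lie gives her at most $1/2$, which proves \eqref{eq:osp}.

It remains to bound the loss. Let $n_+$ and $n_-$ count the two types. By symmetry, assume that the margin $M=n_+-n_-$ is positive. Let $\pi$ be the probability that $A(u)=-\theta$ for some $u\in[0,1]$. The outcome is $-1$ with probability at most $E[\tau]+\pi$.

The sum $A(u)$ has mean $Mu$ and variance at most $nu$. For $2\theta/M\le u<1$, Chebyshev's inequality gives
\[
 \Pr(\tau>u)\le\Pr\bigl(A(u)\le Mu/2\bigr)\le\frac{4n}{M^2u}\le\frac{2n}{M\theta}.
\]
Hence $E[\tau]\le2\theta/M+2n/(M\theta)$. If $n_-<\theta$, then $\pi=0$. Otherwise, by the reflection principle,
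\[
 \pi=\binom{n}{n_--\theta}\Big/\binom{n}{n_-}\le\Bigl(\frac{n_-}{n_+}\Bigr)^{\theta}\le e^{-\theta M/n}\le\frac{n}{M\theta}.
\]
The loss is thus at most $M(E[\tau]+\pi)\le2\theta+3n/\theta\le5\sqrt n+2$.
\end{proof}

Averaging over chance is essential here. Under Li's definition, fixing the coins leaves a deterministic OSP mechanism. By \citet[Theorem~4.1]{BG17}, we may take it to be constant, or to consult agents one at a time, each of whom has a vote that ends the game. Couple independent votes that equal $+1$ with probability $2/3$ in one run and $1/3$ in another. At each step the runs separate with probability $1/3$ and stop together with probability at least $1/3$. They therefore return the same outcome with probability at least $1/2$, and the worst-case welfare loss is $\Omega(n)$.

\section{Conclusions}
For anonymous public decisions with a fixed number of outcomes and ballots, obvious strategyproofness in expectation costs asymptotically nothing beyond strategyproofness. Verification is needed only for finer goals, such as resolving a majority vote whose margin is $O(\sqrt n)$.

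The result also shows how much depends on the treatment of chance. Our agents need no beliefs about one another, but they must trust the announced probabilities and take into account that being questioned is informative. The designer must keep the interviews private and commit to the decoy outcomes. Whether people find such mechanisms easier than a direct vote is an experimental question.

Several mathematical questions remain. The factor $mT$ in Theorem~\ref{thm:main} is too large for combinatorial outcome spaces, and we do not know how far it can be reduced. We have not characterized the non-anonymous rules that can be implemented. Finally, with money, our decoy payments need not be individually rational or budget balanced, and it would be useful to know when these properties can be preserved.

\end{document}
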